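# The Exact Price of Trusting Auxiliary Observations in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired auxiliary observations can lower the noise in a Gaussian process bandit if offline information about their mean is correct. In practice, that information may be biased or stale. We determine exactly which regret guarantees one policy can give simultaneously under correct and incorrect offline information. The characterization has sharp leading constants for high-probability regret with vanishing failure probability. It covers Matérn kernels of every smoothness $\nu$, every dimension $d$, and noise covariances that vary across the search space. Every policy is asymptotically dominated by a member of an explicit family based on inverse gap weighting.

A special case gives the exact minimax regret of the ordinary Matérn bandit. With constant covariance and correlation $\rho$, having $N$ valid offline observations multiplies this regret by $(1-\rho^2N/(N+T))^{\nu/(2\nu+d)}$. A policy that must stay minimax optimal under arbitrary offline information can still benefit from an accurate auxiliary mean. Its best possible factor is $\{\nu+(\nu+d)(1-\rho^2)^{\nu/(\nu+d)}\}/(2\nu+d)$.

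## 1 Introduction

A costly experiment often returns a cheap side measurement whose error is correlated with the error of the main outcome. If the mean of the side measurement is known from earlier data, subtracting a multiple of its residual removes part of the noise. Huang, Feng, Zhu and Hua [1] brought this idea to continuous Gaussian process (GP) bandits. For Matérn kernels with $\nu>d/2$, their regret bound has leading term
$$\widetilde O\Big((1-\rho^2)^{\frac{2\nu-d}{2(2\nu+d)}}\,T^{\frac{2\nu+3d}{2(2\nu+d)}}\Big).$$
Their general bound also contains a term proportional to $T$ times the offline estimation error.

Three questions remain. First, how much does pairing reduce the optimal regret? The reductions observed in [1] exceed what this bound suggests. Second, can the gain be had safely? A persistent offline bias makes the bound linear in $T$. Third, what happens when the correlation depends on the location, a case left open in [1]? At a fixed correlation, pairing changes regret by a constant factor. These questions therefore require upper and lower bounds with the same leading constant.

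We answer all three with one characterization. Our algorithm, Gap-Weighted Scan (GWS), samples each region in inverse proportion to its estimated gap. It uses auxiliary data to nominate possible peaks and verifies each nomination with costly outcomes alone. Our contributions are as follows.

**The exact regret region.** For any finite list of hypotheses about the validity of the offline information, we find all vectors of regret guarantees that a single policy can attain. GWS attains every one of them.

**Exact minimax regret.** With a single hypothesis, we obtain the minimax regret and its leading constant, including under location-dependent correlation. To our knowledge, no such constant was known for Matérn bandits even without auxiliary observations.

**The price of trust.** A policy can gain from accurate offline information at no first-order cost in the worst case. It cannot obtain the full oracle gain. However strong the correlation, its guarantee stays above the fraction $\nu/(2\nu+d)$ of the ordinary minimax regret.

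## 2 Related Work

We draw on variance reduction in bandits, the theory of adaptation, and exact asymptotics in nonparametric statistics.

**Variance reduction in bandits.** Verma and Hanawal [2] study control variates with known means. Ji et al. [3] learn the means from valid offline data and prove instance-wise optimality for finitely many arms. Our finite-sample correction coefficient is the one used there and in prediction-powered inference [4]. The continuous paired model is from [1].

**Gaussian process bandits.** The lower bound $\Omega(T^{(\nu+d)/(2\nu+d)})$ is due to Scarlett et al. [5]. Cai and Scarlett [6] add the factor $(\log(1/\alpha))^{\nu/(2\nu+d)}$ at failure probability $\alpha$. Elimination and local polynomial methods match the exponent of $T$ [7, 8]. For expected regret, Ma and Scarlett [9] obtain the order up to constants when $\nu<2$, and up to $\sqrt{\log T}$ otherwise.

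**Adaptation and unreliable offline data.** Cheung and Lyu [10] prove an impossibility result for safely exploiting offline rewards of unknown bias. The cost of unknown smoothness is understood at the level of rates [11, 12, 13], and the exponent $\nu/(\nu+d)$ in our trade-off has a counterpart there. Inverse gap weighting is due to Abe and Long [14] and was developed in [15]. Zhu and Mineiro [16] use it to obtain Pareto-optimal rates on continuous action spaces.

**Exact nonparametric constants.** Optimal recovery yields sharp constants in estimation and testing [17, 18, 19]. The extremal problem we need goes back to Taikov [20]. Screening followed by sequential verification is familiar from sparse recovery [21], and our change of measure follows Lai and Robbins [22]. The new steps are a reduction of the bandit problem to a deterministic allocation game that loses no constant factor, and the solution of that game.

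## 3 Problem Setup

### 3.1 Paired Observations

Let $\mathcal X=[0,1]^d$. At round $t$, the learner chooses $x_t\in\mathcal X$, possibly at random. Conditional on the past and the offline data, it observes
$$(Y_t,Z_t)\sim\mathcal N\big((f(x_t),g(x_t)),\,\Sigma(x_t)\big).$$
Here $f$ is the objective and $g$ is the auxiliary mean. The matrix $\Sigma(x)$ has variances $\sigma_Y^2(x),\sigma_Z^2(x)$, covariance $\sigma_{YZ}(x)$ and correlation $\rho(x)$. Write
$$\lambda^\star=\sigma_{YZ}/\sigma_Z^2,\qquad \eta^2=\sigma_Y^2(1-\rho^2),\qquad \tau^2=\sigma_Y^2\rho^2 .$$
For smoothness $\nu>0$ and failure probability $\alpha_T$, set
$$s=\nu+\frac d2,\quad \theta=\frac{\nu}{2\nu+d},\quad p=\frac{d}{2\nu+d},\quad L=\log\frac1{\alpha_T},\quad \epsilon=\Big(\frac LT\Big)^{\theta}.$$

### 3.2 Offline Information

The learner is given a deterministic predictor $\widehat g$ and $N$ independent records $(x_j^{\rm off},Z_j^{\rm off})$. Each location is uniform on $\mathcal X$. Given its location, $Z_j^{\rm off}$ is Gaussian with mean $g_j(x_j^{\rm off})$ and variance $\sigma_Z^2(x_j^{\rm off})$. Record $j$ is *valid* if $g_j=g$.

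A *scenario* is a pair $(B_i,\kappa_i)\in(0,\infty)\times[0,\infty]$. Its instances satisfy $\|f\|_k\le B_i$ and $g\in\mathcal G$, with the norm and class specified below, and the following condition.

- If $\kappa_i<\infty$, the first $\lfloor\kappa_iT\rfloor\le N$ records are valid. The other records and the predictor are arbitrary.
- If $\kappa_i=\infty$, then $\|\widehat g-g\|_\infty\le\bar e_T$ for a fixed sequence $\bar e_T=o(\epsilon)$. The records are arbitrary.

Thus $\kappa_i=0$ allows all offline information to be wrong. The learner knows $T$ and a finite list $I$ of scenarios. It does not know which scenario holds.

### 3.3 Performance Measures

Let $x^\star$ maximize $f$, and put $f^\star=f(x^\star)$, $\Delta=f^\star-f$ and $R_T=\sum_{t\le T}\Delta(x_t)$. For a policy $\pi$, define
$$\mathcal R_i(\pi)=\inf\{R:\ \mathbb P(R_T>R)\le\alpha_T\text{ for every instance of scenario }i\}.$$
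A vector $r\in\mathbb R^I$ is *attainable* if some sequence of policies satisfies
$$\limsup_{T\to\infty}\frac{\mathcal R_i(\pi_T)}{T\epsilon}\le r_i\qquad\text{for all }i\in I.$$

### 3.4 Standing Assumptions

**Assumption 1 (Kernel).** The kernel is Matérn with smoothness $\nu$. With $\mathcal Ff(\omega)=\int f(x)e^{-\mathrm i\omega\cdot x}dx$ and a fixed $\omega_0>0$, its RKHS norm is normalized as
$$\|f\|_k^2=(2\pi)^{-d}\int(\omega_0^2+|\omega|^2)^s\,|\mathcal Ff(\omega)|^2\,d\omega .$$
A function on $\mathcal X$ is identified with its extension of least norm.

We write $|f|_s$ for the seminorm obtained by setting $\omega_0=0$. To use the normalization $k(x,x)=1$, multiply $B_i^2$ in our formulas by $2^d\pi^{d/2}\omega_0^{2\nu}\Gamma(s)/\Gamma(\nu)$.

**Assumption 2 (Noise and auxiliary mean).** The function $\Sigma$ is known, continuous and positive definite. The class $\mathcal G$ is uniformly equicontinuous and contains the RKHS ball of radius $\max_iB_i\cdot\max_x(\sigma_Z/\sigma_Y)$.

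The class may be that ball itself, or it may contain much rougher functions.

**Assumption 3 (Confidence).** We have $\alpha_T\to0$ and $L=O(\log T)$.

This covers $\alpha_T=1/T$ and sequences that vanish arbitrarily slowly.

## 4 Method

GWS takes a continuous weight $a:\mathcal X\to(0,\infty)$ and a slack $\gamma\in(0,1)$. We describe it for large $T$ and write $\ell=\log T$.

### 4.1 Paired Correction

A region is sampled at *density* $n$ if it receives $nT$ queries per unit volume. Suppose valid records have density $\kappa$. Then the local corrected average $\overline Y-\lambda(\overline Z-\overline Z^{\rm off})$ has variance proportional to
$$\frac{\eta^2+(\lambda^\star-\lambda)^2\sigma_Z^2}{n}+\frac{\lambda^2\sigma_Z^2}{\kappa}.$$
In scenario $i$, the minimizer and the minimum are
$$\lambda_i(x,n)=\lambda^\star(x)\frac{\kappa_i}{n+\kappa_i},\qquad v_i(x,n)=\frac{\eta^2(x)}{n}+\frac{\tau^2(x)}{n+\kappa_i},\tag{1}$$
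with limits taken when $\kappa_i\in\{0,\infty\}$. Define the *width*
$$w_i(x,n)=C_{\nu,d}\,B_i^{\,p}\,v_i(x,n)^\theta,\qquad C_{\nu,d}=2^\theta\left(\frac{\mathsf V_d\,\pi p}{(2\pi)^d\sin(\pi p)\,p^p(1-p)^{1-p}}\right)^{1/2},\tag{2}$$
where $\mathsf V_d$ is the volume of the unit ball. The analysis shows that $\epsilon w_i(x,n)$ is the height of the tallest peak that can remain hidden at density $n$.

For a smoothing kernel $K$, let $K_h=h^{-d}K(\cdot/h)$ and $\operatorname{bias}(K)^2=(2\pi)^{-d}\int|1-\mathcal FK|^2|\omega|^{-2s}d\omega$. The following is a compactly supported form of the classical optimal recovery identity.

**Lemma 1 (Optimal recovery).** *For $B,v>0$, both*
$$\sup\{\phi(0):\ \phi\in C_c^\infty,\ |\phi|_s<B,\ \|\phi\|_2^2\le2v\}$$
*and*
$$\inf_{K\in C_c^\infty,\ \int K=1}\ \min_{h>0}\Big\{B\operatorname{bias}(K)h^\nu+\sqrt{2v}\,\|K\|_2\,h^{-d/2}\Big\}\tag{3}$$
*equal $C_{\nu,d}B^pv^\theta$. A single $K$ is within a factor $1+\gamma/2$ of the infimum for all $B,v$.*

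We fix such a $K$.

### 4.2 Localization

This stage removes clearly suboptimal points and estimates the baseline of $f$. Dyadic cubes are half-open except on the upper faces of $\mathcal X$, so they form nested partitions.

**Local estimation.** Let $\mathcal P$ be the polynomials of degree at most $m=\lceil s\rceil$, and let $C_0,C_1$ be large constants. Let $\varrho(e)$ be the largest power of $1/2$ with $C_0\varrho(e)^\nu\le e$. The routine $\mathrm{Est}(S,e,t)$ treats each dyadic cube $q$ of side $\varrho(e)$ that meets $S$. It chooses interpolation nodes in $S\cap q$ for the space $\mathcal P|_{S\cap q}$ whose Lagrange functions are bounded by $2$ on $S\cap q$. It queries each node $\lceil C_1t/e^2\rceil$ times and interpolates the averages of $Y$. To *resolve* a set $S$ means to run $\mathrm{Est}(S,\epsilon/\ell,\ell^2)$.

**Elimination.** Let $e_*=2^{-J}$ be the largest power of $1/2$ not exceeding $\ell^3\epsilon$. Start from $S_0=\mathcal X$. For $j=0,\dots,J$, compute $\widetilde f_j=\mathrm{Est}(S_j,2^{-j},\ell^2)$ and set
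$$S_{j+1}=\{x\in S_j:\widetilde f_j(x)\ge\textstyle\sup_{S_j}\widetilde f_j-8\cdot2^{-j}\}.$$
Put $S=S_{J+1}$ and $S'=\{x\in S_J:\widetilde f_J(x)\ge\sup_{S_J}\widetilde f_J-2e_*\}$.

**Cells.** Let $\varrho_*=\varrho(e_*)$. Partition $\mathcal X$ into dyadic *cells* of side $H\asymp\ell^{8+d/\nu}\varrho_*$. A cell $Q$ is *active* if it meets $S'$ and lies in $S$. Its *core* $Q^\circ$ is obtained by removing its outer layer of dyadic cubes of side $\varrho_*$. Resolve the set
$$E=S'\setminus\bigcup_{Q\text{ active}}Q^\circ .$$
Query the center $x_Q$ of each active cell $\lceil\ell^4/\epsilon^2\rceil$ times. Let $m_Q$ and $z_Q$ be the resulting averages of $Y$ and $Z$.

**Incumbent.** At any time, $\widehat y$ is the supremum of the values $m_Q$ and of the estimates on resolved sets. The incumbent $\widehat x$ is a corresponding point whose estimate is within $\epsilon/\ell$ of $\widehat y$.

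### 4.3 Scans and Checks

There is one *detector* for each scenario. A *scan* of an active cell $Q$ at density $n$ uses the first $M=\lceil nT|Q|\rceil$ uniform queries $(X_t,Y_t,Z_t)$ in $Q$. Detector $i$ takes $\lambda=\lambda_i(x_Q,n)$. Its bandwidth $h$ minimizes (3) for the fixed $K$, with $B=B_i$ and $v=Lv_i(x_Q,n)/T$. For $\kappa_i<\infty$, it computes
$$\begin{aligned}\widehat f(x)=m_Q&+\frac{|Q|}{M}\sum_{t}K_h(x-X_t)\{Y_t-m_Q-\lambda(Z_t-z_Q)\}\\&+\lambda\frac{|Q|}{M'}\sum_{j}K_h(x-x_j^{\rm off})(Z_j^{\rm off}-z_Q).\end{aligned}\tag{4}$$
The last sum runs over the $M'$ records in $Q$ with $j\le\kappa_iT$, and is omitted if $M'=0$. For $\kappa_i=\infty$, the last sum is omitted and $Z_t-z_Q$ is replaced by $Z_t-\widehat g(X_t)$.

Let $e(n)=\gamma\epsilon n^{-\theta}$, and divide $Q^\circ$ into dyadic *tiles* of side $\varrho(e(n))$. A tile $q$ is *flagged* if $\sup_q\widehat f>m_Q+2e(n)$.

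To *check* a flagged tile, run $\mathrm{Est}(q,e(n),2^jL)$ with fresh queries for $j=1,2,\dots$. Dismiss the tile as soon as an estimate is at most $m_Q+2e(n)$ throughout $q$. The tile is *confirmed* if it survives the first round with $2^jL\ge\ell^2$.

### 4.4 Gap-Weighted Allocation

GWS lowers a target level $u$ until the incumbent nearly reaches it. At level $u$, let $n_Q(u)$ be the smallest integer power of $1+\gamma$ satisfying
$$n_Q(u)\ge\frac{a(x_Q)\,\epsilon}{u-m_Q}.\tag{5}$$

> **Algorithm 1: Gap-Weighted Scan (GWS)**
>
> **Initialize:** run localization and set $u=u_0:=\widehat y+11e_*$. Stop whenever $T$ queries have been made.
>
> 1. If $\widehat y\ge u-\gamma\epsilon$, *commit*: query $\widehat x$ in all remaining rounds.
> 2. Otherwise *start level* $u$. For each active cell $Q$:
>    - Bring its number of independent uniform queries up to $\lceil n_Q(u)T|Q|\rceil$.
>    - If this density is new for $Q$, scan with every detector that is still on, and check each flagged tile.
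>    - If a tile is confirmed and $Q$ is unresolved, resolve $Q$ and update the incumbent.
> 3. Set $u\leftarrow u-\gamma\epsilon$ and return to step 1.
>
> **Budget rule:** let $V_{Q,i}$ count the check queries made in $Q$ for detector $i$. Switch the detector off permanently if its next query would make $\sum_Q(u-m_Q)V_{Q,i}>\gamma T\epsilon$.

Wrong offline information can cause many false flags. The budget rule limits their cost.

## 5 Theoretical Analysis

We first characterize the attainable vectors. We then specialize to one scenario and to two. All proofs are in the appendix, and Assumptions 1–3 hold throughout.

### 5.1 The Regret Region

For a continuous weight $a>0$, define
$$r_i(a)=\int_{\mathcal X}a(x)\,dx+\sup_{x\in\mathcal X,\ n>0}\Big\{w_i(x,n)-\frac{a(x)}n\Big\}.\tag{6}$$

**Theorem 1 (Attainability).** *For every continuous $a>0$, GWS with weight $a$ and a slack $\gamma_T$ that vanishes slowly enough attains $(r_i(a))_{i\in I}$.*

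The first term in (6) is the cost of sampling below the target level, since (5) makes the product of gap and density approximately $a\epsilon$. The second bounds how far an undetected peak can rise above that level. The allocation is the same in every scenario, and only the width changes.

**Theorem 2 (Completeness).** *If any sequence of policies attains $r$, even along a subsequence of horizons, then some continuous $a>0$ satisfies $r_i(a)\le r_i$ for all $i\in I$. If $\Sigma$ is constant, $a$ can be taken constant.*

The proof assigns different scenarios to different parts of the domain and gives each part its own baseline. Every allocation then leaves a peak hidden in some part at excessive cost. Together, the theorems show that
$$r\text{ is attainable}\iff r_i\ge r_i(a)\text{ for all }i\in I,\text{ for some continuous }a>0 .$$

### 5.2 Minimax Regret

**Corollary 1 (Exact minimax regret).** *For a single scenario $(B,\kappa)$ with width $w$,*
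$$\lim_{T\to\infty}\frac{\inf_\pi\mathcal R(\pi)}{T\epsilon}=r^*_\kappa:=\max_{n>0,\ \int n=1}\int_{\mathcal X}n(x)\,w(x,n(x))\,dx .$$
*In particular,*
$$r_0^*=C_{\nu,d}B^p\Big(\int\sigma_Y^2\Big)^\theta,\qquad r_\infty^*=C_{\nu,d}B^p\Big(\int\sigma_Y^2(1-\rho^2)\Big)^\theta .$$
*If $\Sigma$ is constant, then*
$$\inf_\pi\mathcal R(\pi)\sim C_{\nu,d}\,B^{\frac d{2\nu+d}}\left[\sigma_Y^2\Big(1-\frac{\rho^2\kappa}{1+\kappa}\Big)\log\frac1{\alpha_T}\right]^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}.\tag{7}$$

For $\kappa=0$, GWS ignores all auxiliary data. Hence $r_0^*$ is also the exact constant of the ordinary Matérn bandit. For example, take $k(x,x')=e^{-|x-x'|}$ on $[0,1]$, norm bound $B$ for this kernel, and noise variance $\sigma^2$. The minimax regret is then asymptotic to $\sqrt{2B\sigma}\,T^{3/4}L^{1/4}$.

### 5.3 The Price of Trust

Consider the scenarios $(B,0)$ and $(B,\infty)$. Write $r_0$ for the guarantee under arbitrary offline information and $r_\infty$ for the guarantee under an accurate predictor. Let $\beta=\nu/(\nu+d)$.

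**Corollary 2 (Exact trade-off).**

*(i) Among attainable pairs with $r_0=r_0^*$, the smallest $r_\infty$ is*
$$r_0^*\Big[\theta+(1-\theta)\max_x(1-\rho^2(x))^{\beta}\Big].$$

*(ii) Among attainable pairs with $r_\infty=r_\infty^*$, the smallest $r_0$ is*
$$r_\infty^*\Big[\theta+(1-\theta)\max_x(1-\rho^2(x))^{-\beta}\Big].$$

*(iii) If $\Sigma$ is constant, the Pareto frontier is the curve*
$$\frac{r_0}{r_0^*}=\theta t+(1-\theta)t^{-\beta},\qquad \frac{r_\infty}{r_0^*}=\theta t+(1-\theta)\Big(\frac{1-\rho^2}{t}\Big)^{\beta},\qquad (1-\rho^2)^\theta\le t\le1 .$$

Call a policy *safe* if it attains $r_0^*$. A safe policy can gain from an accurate predictor exactly when the correlation vanishes nowhere. Its gain is set by the weakest correlation in the domain, whereas the oracle gain in Corollary 1 is set by the average residual variance. As $\rho^2\to1$, the oracle factor tends to zero and the best safe factor tends to $\theta$.

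## 6 Numerical Illustration

Table 1 evaluates the formulas for $\nu=5/2$, $d=2$ and constant $\Sigma$, the setting of the cumulative-regret experiments in [1]. Those experiments use $N/T=16.384$. We ran no new experiments.

**Table 1. Regret relative to the baseline without auxiliary data.** The last column averages the four ratios to GP-UCB implied by Table 1 of [1].

| $\rho^2$ | Minimax, $\kappa=16.384$ | Minimax, $\kappa=\infty$ | Best safe policy, accurate $\widehat g$ | Best oracle-optimal policy, wrong $\widehat g$ | Reported in [1] |
|---|---|---|---|---|---|
| 0.25 | 0.909 | 0.902 | 0.905 | 1.003 | 0.903 |
| 0.5 | 0.796 | 0.781 | 0.795 | 1.016 | 0.797 |
| 0.8 | 0.606 | 0.563 | 0.620 | 1.086 | 0.584 |
| 0.99 | 0.381 | 0.193 | 0.407 | 1.672 | – |

Safety costs little at moderate correlation and much more near $\rho^2=1$. The authors of [1] noticed that their reductions were close to $1-(1-\rho^2)^{5/14}$. Corollary 1 identifies this as the exact minimax reduction under an accurate predictor. Their benchmarks are fixed functions at a finite horizon, so the numerical agreement is only suggestive.

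## 7 Conclusion

We characterized all regret guarantees available to a Matérn bandit with paired observations and unverified offline information. The characterization gives the minimax constant, the value of valid offline data, and the cost of guarding against invalid data.

The results are asymptotic and assume a known covariance and horizon. GWS is built for the proof, and its lower-order terms are large. Exact constants for expected regret and for a fixed failure probability remain open.

## References

1. W. Huang, Q. Feng, R. Zhu, C. Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737, 2026.
2. A. Verma, M. K. Hanawal. Stochastic multi-armed bandits with control variates. NeurIPS, 2021.
3. W. Ji, Y. Pan, R. Zhu, L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.
4. A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.
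5. J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
6. X. Cai, J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. ICML, 2021.
7. Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
8. Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: Generalization to Hölder space. AISTATS, 2021.
9. C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
10. W. C. Cheung, L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. ICML, 2024.
11. A. Locatelli, A. Carpentier. Adaptivity to smoothness in $\mathcal X$-armed bandits. COLT, 2018.
12. H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. NeurIPS, 2019.
13. Y. Liu, A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. AISTATS, 2023.
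14. N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
15. D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
16. Y. Zhu, P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. ICML, 2022.
17. D. Donoho. Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. Probab. Theory Related Fields 99, 1994.
18. O. Lepski, A. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. Probab. Theory Related Fields 117, 2000.
19. J. Klemelä, A. Tsybakov. Sharp adaptive estimation of linear functionals. Ann. Statist. 29, 2001.
20. L. V. Taikov. Kolmogorov-type inequalities and the best formulas for numerical differentiation. Math. Notes 4, 1968.
21. M. Malloy, R. Nowak. Sequential testing for sparse recovery. IEEE Trans. Inform. Theory 60, 2014.
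22. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. 6, 1985.
23. T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp. 34, 1980.
24. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs for Theoretical Analysis

### A.1 Proof Setup

The slack $\gamma$ is fixed until the end of each proof, and $T$ is large. Constants $c,C>0$ may depend on the fixed problem data, $a$ and $\gamma$. All constants and $o(1)$ terms in the upper bound are uniform over instances. An event is *overwhelming* if its complement has probability $O(T^{-C})$ for every $C$, which is $o(\alpha_T)$. Put $h_0=\epsilon^{1/\nu}$, so that
$$T\epsilon^2h_0^d=L.\tag{8}$$

**Polynomial approximation.** For a partition of $\mathcal X$ into cubes $q$ of side $\varrho$,
$$\sum_q\inf_{P\in\mathcal P}\|f-P\|_{L^\infty(q)}^2\le C\varrho^{2\nu}|f|_s^2.\tag{9}$$
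Indeed, the Bramble–Hilbert lemma of integer or fractional order [23], Sobolev embedding and scaling bound each term by $C\varrho^{2\nu}|f|^2_{H^s(q)}$. These squared seminorms sum to at most $C|f|_s^2$.

**Bernstein's inequality** [24, Theorem 2.10]. Suppose independent variables satisfy $\sum\mathbb EW_t^2\le V$ and $\sum\mathbb E|W_t|^j\le j!\,Vb^{j-2}/2$ for $j\ge3$. Then $\sum(W_t-\mathbb EW_t)\ge-\sqrt{2Vy}-by$ with probability at least $1-\exp(-y)$.

**Properties of the width.** Uniformly in $x$, we have $w_i(x,n)\asymp n^{-\theta}$. The variance $v_i$ is a sum of log-convex functions of $n$, so $w_i$ is convex, and $\partial_nw_i<0$. The function $nw_i$ is proportional to $n^{1-\theta}(nv_i)^\theta$, a geometric mean of positive concave functions. It is therefore concave, and strictly so because it is analytic and not affine. For $u>0$, define
$$\Phi_i(x,u)=\max_{n>0}\,n\{w_i(x,n)-u\}.$$
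The bounds on $w_i$ give $\Phi_i\asymp u^{1-1/\theta}$, with a maximizer of order $u^{-1/\theta}$. Both $\Phi_i$ and its unique maximizer are continuous. By definition,
$$\sup_{x,n}\{w_i(x,n)-a(x)/n\}\le u\iff a\ge\Phi_i(\cdot,u).\tag{10}$$

### A.2 Optimal Recovery

*Proof of Lemma 1.* Fourier inversion and Cauchy–Schwarz give
$$\|\phi-K_h*\phi\|_\infty\le\operatorname{bias}(K)\,h^\nu|\phi|_s.\tag{11}$$
Also $|K_h*\phi(0)|\le\|K\|_2h^{-d/2}\|\phi\|_2$. Hence the supremum is at most the infimum.

Let $\mathcal F\phi_*=(1+|\omega|^{2s})^{-1}$ and $\iota=(2\pi)^{-d}\mathsf V_d\,\pi p/\sin(\pi p)$. Polar coordinates and the beta integral give
$$\phi_*(0)=\iota,\qquad\|\phi_*\|_2^2=(1-p)\iota,\qquad|\phi_*|_s^2=\operatorname{bias}(\phi_*)^2=p\iota.$$
Rescale the height and width of $\phi_*$ so that both constraints hold with equality. Its value at zero becomes $C_{\nu,d}B^pv^\theta$. Density of $C_c^\infty$ in $H^s$ shows that the supremum is at least this value.

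The minimum over $h$ in (3) is
$$\Big(\frac{B\operatorname{bias}(K)}{p}\Big)^{p}\Big(\frac{\sqrt{2v}\,\|K\|_2}{1-p}\Big)^{1-p}.$$
For $K=\phi_*$ it equals $C_{\nu,d}B^pv^\theta$. It remains to approximate $\mathcal F\phi_*$ by $\mathcal FK$ in the norm of $\mathcal L=L^2((1+|\omega|^{-2s})d\omega)$.

Choose $K_0\in C_c^\infty$ with $1-\mathcal FK_0=O(|\omega|^{2m})$ at zero. Then $\mathcal F\phi_*-\mathcal FK_0\in\mathcal L$. The space $C_c^\infty(\mathbb R^d\setminus\{0\})$ is dense in $\mathcal L$, and each of its elements is $|\omega|^{2m}\mathcal F\psi$ for a Schwartz function $\psi$. The map $\psi\mapsto|\omega|^{2m}\mathcal F\psi$ is continuous from $H^{2m}$ to $\mathcal L$, so we may take $\psi\in C_c^\infty$. The real part of $K_0+(-\nabla^2)^m\psi$ has integral one and gives the required approximation. ∎

### A.3 Localization

**Lemma 2 (Local estimation).** *For $0<e\le1\le t$, the routine $\mathrm{Est}(S,e,t)$ makes at most $Ct/e^2$ queries in each cube $q$. With probability at least $1-\exp(-t)$, its error on $S\cap q$ is at most $e$.*

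*Proof.* Fix a basis of $\mathcal P|_{S\cap q}$. Choose nodes that maximize the absolute interpolation determinant up to a factor $2$. Cramer's rule bounds the Lagrange functions by $2$. All sets used by GWS are semialgebraic, so the choices can be made measurably.

There are at most $D=\dim\mathcal P$ nodes. The error is at most $(1+2D)\inf_P\|f-P\|_{L^\infty(q)}$ plus $2D$ times the largest error of a node average. By (9), the first term is at most $e/2$ for large $C_0$. For large $C_1$, a Gaussian tail bound makes the second at most $e/2$ with the stated probability. ∎

Call a cell $Q$ *flat* if $\sup_Qf-\inf_Qf\le\ell^{-5}\inf_Q(\Delta+\epsilon)$. The next lemma allows us to treat the baseline as locally constant.

**Lemma 3 (Most cells are flat).** *The cells that are not flat have total volume at most $T^{-c}$.*

*Proof.* Let $\zeta=\ell^{-6}$. Partition $\mathcal X$ into dyadic cubes of side $W\asymp h_0^{1-p/2}$. Call a cube good if $f$ is within $\zeta\epsilon$ of some $P\in\mathcal P$ on it. By (9), the other cubes have total volume at most
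$$CW^{2\nu+d}(\zeta\epsilon)^{-2}\le C\ell^{12}h_0^{d/2}.$$

On a good cube, the polynomial $P_+=f^\star+\epsilon-P$ takes values in $[\epsilon/2,C]$. Along any line it has at most $m$ monotone pieces. Thus $\log P_+$ has total variation at most $C\ell$ along each segment in the cube.

Place a lattice of spacing $H/m$ on the cube. It has $O((W/H)^{d-1})$ axis-parallel lines. On each line, $\log P_+$ changes by more than $\zeta$ across at most $C\ell/\zeta$ edges. The fraction of cells whose closure contains such an edge is therefore at most $C\ell^7H/W$.

Take any other cell $Q$, with a corner $z$. At its $(m+1)^d$ lattice points, $|P_+-P_+(z)|\le C\zeta P_+(z)$. Tensor-product Lagrange interpolation extends this bound to all of $Q$, with a larger constant. Since $|P_+-(\Delta+\epsilon)|\le\zeta\epsilon$, the oscillation of $f$ on $Q$ is at most $C\zeta\inf_Q(\Delta+\epsilon)$. So $Q$ is flat. Finally, $h_0$ and $H/W$ are polynomially small in $T$. ∎

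**Lemma 4 (Localization).** *The following hold with overwhelming probability.*

*(a) We have $x^\star\in S'$, and $\Delta\le10e_*$ on $S$.*

*(b) The center averages and the estimate on $E$ have error at most $\epsilon/\ell$.*

*(c) On each flat active cell, $|f-m_Q|\le2\epsilon/\ell$.*

*(d) Localization incurs regret $o(T\epsilon)$.*

*Proof.* There are polynomially many estimates, each failing with probability at most $\exp(-c\ell^2)$. Assume that none fails, which gives (b). Induction on $j$ gives
$$\{\Delta\le6\cdot2^{-j}\}\subset S_{j+1}\subset\{\Delta\le10\cdot2^{-j}\},\qquad x^\star\in S'\subset\{\Delta\le4e_*\}.$$
This proves (a). A flat cell that meets $S'$ has oscillation at most $\ell^{-5}(4e_*+\epsilon)\le\epsilon/\ell$. It therefore lies in $S$ and is active, and (c) follows.

Phase $j$ uses at most $C\ell^22^{j(2+d/\nu)}$ queries, each with gap at most $C2^{-j}$. By (8), elimination costs at most $C\ell^2e_*^{-1-d/\nu}\le CT\epsilon/\ell$.

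If a set is covered by dyadic cubes of side $\varrho_*$ with total volume $\mu$, resolving it takes at most
$$C\mu\,\ell^{4+d/\nu}\,T\tag{12}$$
queries. The set $E$ is covered by the outer layers of cells and by the cells that are not flat. Thus $\mu\le C\ell^{-8-d/\nu}$, and resolving $E$ takes $O(T/\ell^4)$ queries. The centers take $O(H^{-d}\ell^4\epsilon^{-2})=O(T/\ell^4)$ queries. All these queries have gap at most $10\ell^3\epsilon$, which proves (d). ∎

### A.4 Scans and Checks

Fix an instance of scenario $i$. Condition on an outcome of localization satisfying Lemma 4, and on the cell containing each offline location. If $0<\kappa_i<\infty$, a Chernoff bound shows that, with overwhelming probability, every cell contains $(1+o(1))\kappa_iT|Q|$ of the first $\lfloor\kappa_iT\rfloor$ records. Assume this too.

Generate in advance an independent stream of uniform queries for each cell, and independent observations for every possible check and resolution. Each scan and check is then defined whether or not GWS reaches it. The data of different cells are conditionally independent.

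Lemma 4 gives $u_0\ge f^\star$ and $u_0-m_Q\le22e_*$. Call a level *eligible* if it exceeds the initial value of $\widehat y$ by more than $\gamma\epsilon$. Only eligible levels can be started, and there are $O(\ell^3)$ of them. Their densities $n=n_Q(u)$ are fixed by the conditioning and satisfy $c\ell^{-3}\le n\le C$. For these densities,
$$e(n)\asymp\epsilon w_i(x_Q,n),\qquad h\asymp\varrho(e(n))\asymp h_0n^{-\frac1{2\nu+d}}=o(\varrho_*),\qquad nTh^de(n)^2\asymp L.\tag{13}$$

**Lemma 5 (One scan).** *Consider a scan of an active cell $Q$ by detector $i$ at such a density $n$.*

*(a) For each $x\in Q^\circ$, we have $\widehat f(x)\ge f(x)-(1+\gamma)\epsilon w_i(x_Q,n)$ with probability at least $1-\alpha_T\exp(-\sqrt L)$.*

*(b) If $Q$ is flat, each tile is flagged with probability at most $C/L$.*

*Proof.* By (13), $K_h(x-\cdot)$ is supported in $Q$. If $\kappa_i<\infty$, the terms involving $g$ in (4) cancel in expectation, and $\mathbb E\widehat f=K_h*f$ on $Q^\circ$. If $\kappa_i=\infty$, the same identity holds up to $O(\bar e_T)=o(\epsilon)$.

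Each summand in (4) is a kernel weight times a conditionally Gaussian variable. Its conditional mean is $o(1)$, by equicontinuity of $f$ and $g$, Lemma 4(b), and the bound $\bar e_T$ when $\kappa_i=\infty$. By continuity of $\Sigma$ and (1), the second moments of the summands add up to at most
$$V=(1+o(1))\frac{\|K\|_2^2\,v_i(x_Q,n)}{Th^d}.$$
The weights are at most $C/(nTh^d)$ in absolute value. So Bernstein's moment condition holds with $b=C/(nTh^d)$.

Apply the inequality with $y=L+\sqrt L$. By (13), $by=O(e(n)^2)=o(e(n))$. Together with (11), this gives, with the probability in (a),
$$f(x)-\widehat f(x)\le B_i\operatorname{bias}(K)h^\nu+\|K\|_2\sqrt{\frac{2Lv_i(x_Q,n)}{Th^d}}+o(e(n)).$$
The first two terms total at most $(1+\gamma/2)\epsilon w_i(x_Q,n)$ by the choice of $K$ and $h$. This proves (a).

If $Q$ is flat, Lemma 4(c) gives $|\mathbb E\widehat f-m_Q|=o(\epsilon)\le e(n)$ on $Q^\circ$. A flag on $q$ thus requires $\sup_q|G|>e(n)$, where $G=\widehat f-\mathbb E\widehat f$. The second-moment calculation applied to derivatives of $K$ gives $\mathbb E(\partial^{\mathbf j}G)^2\le Ch^{-2|\mathbf j|}/(nTh^d)$ for $|\mathbf j|\le d$. Sobolev's inequality on a cube of side comparable to $h$ yields
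$$\mathbb E\sup_qG^2\le C\sum_{|\mathbf j|\le d}h^{2|\mathbf j|-d}\int_q\mathbb E(\partial^{\mathbf j}G)^2\le\frac{C}{nTh^d}\le\frac{Ce(n)^2}{L}.$$
Markov's inequality proves (b). ∎

**Lemma 6 (Cost of checks).** *With overwhelming probability, no detector confirms a tile in a flat cell, every resolution has error at most $\epsilon/\ell$, and detector $i$ is never switched off.*

*Proof.* On a flat cell, $f\le m_Q+e(n)$. By Lemma 2, a tile there survives round $j$ of a check with probability at most $\exp(-2^jL)$. It is confirmed with probability at most $\exp(-\ell^2)$. A union bound over polynomially many checks and resolutions gives the first two claims.

Round $j$ uses at most $C2^jL/e(n)^2$ queries. A check therefore uses at most $C\ell^2/e(n)^2$ queries, and at most $CL/e(n)^2$ in expectation on a flat cell. A scan has $O(|Q|h^{-d})$ tiles. By (13), it generates at most $C\ell^2nT|Q|$ check queries. For detector $i$ on a flat cell, Lemma 5(b) reduces the expected number to $CnT|Q|/L$.

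Fix an eligible level $u$. Let $\overline V_Q$ be the number of check queries that detector $i$ would make in $Q$ through level $u$ if it were never interrupted. The scanned densities are distinct powers of $1+\gamma$, so they sum to at most $Cn_Q(u)$. Also $(u-m_Q)n_Q(u)\le C\epsilon$. Hence the independent variables $\Xi_Q=(u-m_Q)\overline V_Q/(T\epsilon)$ satisfy
$$0\le\Xi_Q\le C\ell^2|Q|,\qquad\mathbb E\,\Xi_Q\le C|Q|/L\quad\text{if }Q\text{ is flat}.$$
Lemma 3 and $L\to\infty$ give $\sum_Q\mathbb E\,\Xi_Q=o(1)$. By Hoeffding's inequality,
$$\mathbb P\Big(\sum_Q\Xi_Q>\gamma\Big)\le\exp(-c\,\ell^{-4}H^{-d}).$$
Since $H$ is polynomially small, a union bound over levels proves the last claim. ∎

### A.5 Attainability

*Proof of Theorem 1.* Keep the instance and conditioning of Appendix A.4. Define
$$U_\gamma=\sup_{x,n}\{(1+\gamma)w_i(x,n)+3\gamma n^{-\theta}-a(x)/n\}>0.$$
The expression in braces is negative for small $n$, uniformly in $x$ and $\gamma<1$. Hence $U_\gamma\to U_0=r_i(a)-\int a$ as $\gamma\to0$.

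**The level cannot fall far below the optimum.** We claim that, with probability $1-o(\alpha_T)$, every started level $u$ satisfies
$$f^\star\le u+(U_\gamma+\gamma)\epsilon.\tag{14}$$
Let $u'$ be the first term of $u_0,u_0-\gamma\epsilon,\dots$ below $f^\star-U_\gamma\epsilon$. It is fixed by the conditioning, and it satisfies (14) because $u_0\ge f^\star$. It suffices to show that no later level is started. This is immediate if $u'$ is not eligible, which includes the case $x^\star\in E$.

Otherwise $x^\star\in Q^\circ$ for an active cell $Q$. With $n=n_Q(u')$, the allocation (5) gives
$$f^\star-m_Q>U_\gamma\epsilon+(u'-m_Q)\ge\epsilon\{U_\gamma+a(x_Q)/n\}\ge(1+\gamma)\epsilon w_i(x_Q,n)+3e(n).$$
By Lemma 5(a), the scan of $Q$ at density $n$ flags the tile containing $x^\star$, except with probability $\alpha_T\exp(-\sqrt L)$. Since $f^\star>m_Q+3e(n)$, its check confirms the tile, except with probability $\sum_{j\ge1}\exp(-2^jL)=o(\alpha_T)$. Only one scan at one point is involved, so no union bound over locations or levels is needed.

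On these events and the event of Lemma 6, $Q$ is resolved by the time level $u'$ is completed. Then $\widehat y\ge f^\star-\epsilon/\ell$, and GWS commits. This proves the claim.

**Regret accounting.** Localization costs $o(T\epsilon)$. Afterwards, an active cell receives at most $C\ell^{4+d/\nu}T|Q|$ queries from sampling, checks and resolution, by (12) and the proof of Lemma 6. By Lemmas 3 and 4(a), such queries in cells that are not flat cost $o(T\epsilon)$. Flat cells are never resolved.

If no level is started, any round after localization has gap at most $2\gamma\epsilon$. Otherwise let $u$ be the last level started by time $T$. By (14) and Lemma 4(c), a query in a flat active cell $Q$ has gap at most
$$(u-m_Q)+(U_\gamma+2\gamma)\epsilon.$$
Commitment requires $\widehat y\ge u-2\gamma\epsilon$, and $f(\widehat x)\ge\widehat y-2\epsilon/\ell$. So each round after commitment has gap at most $(U_\gamma+4\gamma)\epsilon$.

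By the budget rule, the terms $u-m_Q$ sum to at most $|I|\gamma T\epsilon$ over all check queries. Here we use that lowering $u$ only decreases the budgeted sums. Over the uniform queries, they sum to at most
$$\sum_Q(u-m_Q)\lceil n_Q(u)T|Q|\rceil\le(1+\gamma+o(1))\,T\epsilon\int a .$$
There are at most $T$ rounds. With unconditional probability $1-o(\alpha_T)$, therefore,
$$\frac{R_T}{T\epsilon}\le(1+\gamma)\int a+U_\gamma+(|I|+4)\gamma+o(1).$$
This holds for every fixed $\gamma$, uniformly over the instances of each scenario. A diagonal choice of $\gamma_T\to0$ completes the proof. ∎

### A.6 Completeness

*Proof of Theorem 2.* For $A<\min_ir_i$, define
$$F(A)=\int_{\mathcal X}\max_i\Phi_i(x,r_i-A)\,dx.$$
Call $r$ *feasible* if $F(A)\le A$ for some such $A$. In that case $a=\max_i\Phi_i(\cdot,r_i-A)$ is continuous and positive, and (10) gives $r_i(a)\le r_i$. This weight is constant if $\Sigma$ is. It remains to show that an attainable $r$ is feasible.

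The feasible set is closed. Indeed, along a convergent sequence of feasible vectors, the values $A$ are positive and bounded. Since $\Phi_i(x,u)\asymp u^{1-1/\theta}$, the differences $r_i-A$ stay away from zero, and we can pass to a subsequential limit.

**Step 1: Freeze the covariance.** Fix $\gamma\in(0,1)$. Partition $\mathcal X$ into finitely many cubes $P$ with centers $x_P$. Choose them so small that, for all $x\in P$, $i$ and $n$,
$$\Sigma(x)\succeq(1-\gamma)\Sigma(x_P),\qquad w_i(x_P,n)\ge(1-\gamma)w_i(x,n).$$
Set $\underline w_i(x,n)=(1-\gamma)^5w_i(x_P,n)$ on $P$, and define $\underline F$ from these widths. We will show that $r$ is feasible for $\underline w$. Because $\underline w\ge(1-\gamma)^6w$, scaling then shows that $r/(1-\gamma)^6$ is feasible for $w$. Closedness finishes the proof.

Suppose instead that $\underline F(A)>A$ for all $A<\min_ir_i$.

**Step 2: Choose the baseline.** The convex function $\underline F(A)-A$ tends to infinity at both ends of its domain. Let $A^*$ be a minimizer and $4\xi>0$ its value. The left and right derivatives of $\underline F$ at $A^*$ bracket $1$.

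By the formula for one-sided derivatives of a maximum, these derivatives equal $\sum_P|P|q_P^-$ and $\sum_P|P|q_P^+$. Here each pair $(i_P^\pm,q_P^\pm)$ maximizes $n\{\underline w_i(x_P,n)-r_i+A^*\}$ over $(i,n)$. Split every cube into two boxes in a common proportion, assign the two pairs to the two boxes, and discard empty boxes. A suitable proportion gives boxes $b$ with scenarios $i_b$ and densities $q_b$ such that
$$\sum_b|b|q_b=1,\qquad\sum_b|b|q_b\{w_b(q_b)-r_b\}=4\xi,\tag{15}$$
where $w_b$ is $\underline w_{i_b}$ on $b$ and $r_b=r_{i_b}$.

Define the depths $D_b=-q_bw_b'(q_b)>0$. For any positive vector $(n_b)$, convexity gives
$$q_bw_b(n_b)\ge q_bw_b(q_b)-D_b(n_b-q_b).$$
Consider, for each box, the quantity
$$\sum_{b'}|b'|D_{b'}n_{b'}+w_b(n_b)-D_b-r_b.\tag{16}$$
Average it with weights $|b|q_b$ and apply the last inequality. The terms involving the depths cancel, and (15) shows that the average is at least $4\xi$. Thus, for every positive vector $(n_b)$, some box makes (16) at least $4\xi$.

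**Step 3: Fix a likely allocation.** Let $b^\circ$ be the concentric scaled copy of $b$ with volume $(1-\gamma)|b|$. Choose $D\in C_c^\infty(\mathbb R^d)$ with $D\ge D_b$ on $b$ and $D=D_b$ on $b^\circ$. Let $\mathbb P_0$ be the law of the records and the interaction when $f=-\epsilon D$ and $g=\widehat g=g_j=0$.

Choose $\zeta>0$ with $\zeta\sum_b|b|D_b\le\xi$. Let $T_b$ count the queries in $b$, and round $T_b/(T|b|)$ up to the next positive multiple of $\zeta$. The rounded vector has boundedly many possible values. Along a further subsequence of horizons, there are therefore a fixed vector $(n_b)$ and events $\mathcal E$ with $\mathbb P_0(\mathcal E)\ge c_0>0$ on which
$$n_b-\zeta\le T_b/(T|b|)\le n_b\qquad\text{for all }b.$$
Fix a box $b$ that makes (16) at least $4\xi$. Write $i=i_b$, $n=n_b$, $\kappa=\kappa_i$ and $v=v_i(x_P,n)$, where $P\supset b$. If $\kappa<\infty$, the law of large numbers lets us also require on $\mathcal E$ that at most $\kappa T|b|/(1-\gamma)$ of the first $\lfloor\kappa T\rfloor$ records lie in $b$, after decreasing $c_0$.

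**Step 4: Hide a peak in both means.** By Lemma 1 and $\theta<1$, some $\phi\in C_c^\infty$ satisfies
$$|\phi|_s<B_i,\qquad\|\phi\|_2^2\le2(1-\gamma)^5v,\qquad\phi(0)\ge w_b(n).$$
For $y\in b^\circ$, put $\phi_y(x)=\epsilon\,\phi((x-y)/h_0)$. For large $T$ it is supported in $b$. Since $\epsilon=h_0^\nu$, we have $\|\phi_y\|_k\to|\phi|_s$.

Evaluate the noise parameters at $x_P$, and set $\chi=\sigma_{YZ}/\{(n+\kappa)v\}$. If $\kappa=\infty$, set $\chi=0$ and omit all offline terms below. Since $(n+\kappa)v\ge\sigma_Y^2$, we have $|\chi|\le\sigma_Z/\sigma_Y$. Using $1-\lambda^\star\chi=\eta^2/(nv)$, we obtain
$$n\,(1,\chi)\Sigma(x_P)^{-1}(1,\chi)^\top+\frac{\kappa\chi^2}{\sigma_Z^2}=\frac{n(1-\lambda^\star\chi)^2}{\eta^2}+\frac{(n+\kappa)\chi^2}{\sigma_Z^2}=\frac1v.\tag{17}$$

Let $\mathbb P_y$ correspond to $f=-\epsilon D+\phi_y$, $g=\chi\phi_y$ and $\widehat g=0$. If $\kappa<\infty$, the first $\lfloor\kappa T\rfloor$ records have mean $g$. All other records have mean zero. For large $T$, this is an instance of scenario $i$ by Assumption 2.

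Under $\mathbb P_0$, we have $\log(d\mathbb P_y/d\mathbb P_0)=M_y-J_y$, where
$$J_y=\frac12\sum_{t\le T}\phi_y(x_t)^2\,(1,\chi)\Sigma(x_t)^{-1}(1,\chi)^\top+\frac12\sum_{j\le\kappa T}\frac{\chi^2\phi_y(x_j^{\rm off})^2}{\sigma_Z^2(x_j^{\rm off})}.$$
The term $M_y$ is a sum of conditionally centered Gaussian increments with total conditional variance $2J_y$.

For every $x$, we have $\int\phi_y(x)^2dy=\epsilon^2h_0^d\|\phi\|_2^2$. Only points of $b$ contribute to $J_y$. On $\mathcal E$, equations (8) and (17) therefore give
$$\frac1{|b^\circ|}\int_{b^\circ}J_y\,dy\le\frac{L\|\phi\|_2^2}{2(1-\gamma)^3v}\le(1-\gamma)^2L.$$
The three factors $1-\gamma$ in the denominator come from $|b^\circ|$, the frozen covariance and the record count. By Markov's inequality, $J_y\le(1-\gamma)L$ for at least a fraction $\gamma$ of the points $y$.

The average of $\sum_t|\phi_y(x_t)|$ over $y\in b^\circ$ is $O(T\epsilon h_0^d)=o(T\epsilon)$. By Markov's inequality and Fubini's theorem, there is thus a deterministic $y$ for which the event
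$$\mathcal E_y=\mathcal E\cap\{J_y\le(1-\gamma)L\}\cap\Big\{\sum_t|\phi_y(x_t)|\le\xi T\epsilon\Big\}$$
has $\mathbb P_0(\mathcal E_y)\ge c_0\gamma/2$.

**Step 5: Change measure.** For every real $z$, we have $\mathbb E_0\exp(-zM_y-z^2J_y)=1$. Taking $z=\gamma/4$ gives
$$\mathbb P_0(M_y<-\gamma L/2,\ J_y\le L)\le\exp(-\gamma^2L/16)\to0.$$
For large $T$, it follows that
$$\mathbb P_y(\mathcal E_y)\ge\frac{c_0\gamma}4\exp\{-(1-\gamma/2)L\}>\alpha_T.$$
On $\mathcal E_y$, the regret for this instance satisfies
$$\frac{R_T}{T\epsilon}\ge\frac1{T\epsilon}\sum_t\{f(y)-f(x_t)\}\ge w_b(n)-D_b+\sum_{b'}|b'|D_{b'}(n_{b'}-\zeta)-\xi\ge r_i+2\xi.$$
This contradicts the attainability of $r$. ∎

### A.7 Minimax Regret and the Trade-off

*Proof of Corollary 1.* Theorem 2 applies along subsequences. So Theorems 1 and 2 and (10) show that the limit exists and equals
$$\inf_ar(a)=\inf_{u>0}\Big\{u+\int\Phi(x,u)\,dx\Big\}.$$
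If $\int n=1$, then $\int nw\le u+\int\Phi(\cdot,u)$ for every $u$. The maximizer $n_u(x)$ defining $\Phi$ is continuous and of order $u^{-1/\theta}$. Some $u$ therefore has $\int n_u=1$, and this choice gives equality.

For constant $\Sigma$, concavity of $nw$ and Jensen's inequality show that $n\equiv1$ is optimal, which gives (7). For $\kappa=0$, Hölder's inequality gives $\int n^{1-\theta}\sigma_Y^{2\theta}\le(\int\sigma_Y^2)^\theta$, with equality when $n\propto\sigma_Y^2$. For $\kappa=\infty$, replace $\sigma_Y^2$ by $\eta^2$. ∎

*Proof of Corollary 2.* Note that $\beta=\theta/(1-\theta)$. Maximizing over $n$ in (6) gives
$$r_0(a)=\int a+c_*\max_x\Big(\frac{\sigma_Y^2}{a}\Big)^\beta,\qquad r_\infty(a)=\int a+c_*\max_x\Big(\frac{\eta^2}{a}\Big)^\beta,$$
where $c_*=(1-\theta)\theta^\beta(C_{\nu,d}B^p)^{1/(1-\theta)}$.

Among continuous weights with a given integral, $\max_x\sigma_Y^2/a$ is uniquely minimized by $a\propto\sigma_Y^2$. For $a=\theta t\,r_0^*\,\sigma_Y^2/\int\sigma_Y^2$, substitution gives
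$$\frac{r_0(a)}{r_0^*}=\theta t+(1-\theta)t^{-\beta},\qquad\frac{r_\infty(a)}{r_0^*}=\theta t+(1-\theta)t^{-\beta}\max_x(1-\rho^2)^\beta.\tag{18}$$
The first expression has its unique minimum, equal to $1$, at $t=1$. Exactly one weight therefore satisfies $r_0(a)\le r_0^*$, and Theorems 1 and 2 give (i). Exchanging $\sigma_Y^2$ and $\eta^2$ gives (ii).

If $\Sigma$ is constant, Theorem 2 reduces the problem to the constant weights in (18). Both expressions there are strictly convex in $t$, with minimizers $1$ and $(1-\rho^2)^\theta$ respectively. The undominated pairs are exactly those with $t$ between these two values, which proves (iii). ∎
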